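# Strong large deviations for Kendall's tau with ties in both variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the permutation distribution of Kendall's score when both variables contain ties. Its large deviations are governed by a non-convex entropy problem over contingency tables. We prove that this problem has a unique, non-degenerate solution for all margins and all tilts. For bounded tilts we then expand the cumulant generating function up to $o(1)$, uniformly over all patterns of ties. If no tie contains almost all the data and the level stays away from its maximum, we obtain the tail probability up to a lattice factor, for which we give optimal bounds. This factor tends to one for all moderate deviations, and for large deviations under a non-lattice condition. We check the condition for samples in which one variable has infinite support and, at all but countably many levels, for tables of a fixed size at least $3\times3$ with positive limiting margins.

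**Keywords** Large deviations · Bahadur–Rao theorem · Kendall tau statistic · Ties · Contingency tables · Minimum information copula

## 1 Introduction

For the mean of $n$ independent, identically distributed non-lattice variables with exponential moments, Bahadur and Rao (1960) showed that the probability of exceeding a fixed level $a$ behaves like a constant times $n^{-1/2}e^{-nI(a)}$. Chaganty and Sethuraman (1993) and Joutard (2013) extended this to general sequences whose cumulant generating function (c.g.f.) is known precisely enough. One of Joutard's aims was to approximate nonparametric p-values that are hard to compute, and one of his examples is Kendall's score

$$S_n=\sum_{k<l}\operatorname{sgn}(x_k-x_l)\operatorname{sgn}(y_{\pi(k)}-y_{\pi(l)}).$$

Here the data $x_k,y_k$ are fixed and $\pi$ is a uniform permutation of $\{1,\dots,n\}$. His result refines the logarithmic estimate of Sievers (1969). It assumes that there are no ties and starts from a product formula for the moment generating function.

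A product formula is still available when only one variable has ties (Robillard 1972). Ordinal, rounded and count data have ties in both. For that case, Valz et al. (1995) obtained an expression for the c.g.f., a proof of asymptotic normality and the first four cumulants. The Cramér-type theorem of Liu et al. (2026) for double index permutation statistics concerns moderate deviations. Sharp partition function asymptotics have recently been proved for statistics that are linear in the permutation matrix (Tripathi 2026; Duan et al. 2026), following a conjecture of Pal (2024). Kendall's score is quadratic in that matrix, and we know of no strong large deviation theorem for it with general ties.

The main obstacle is that the associated entropy problem is not convex, so it could have several solutions or degenerate ones. Without ties it is explicitly solvable (Starr 2009; Starr and Walters 2018; Kenyon et al. 2020). For some non-uniform base measures, tilting by the same statistic does cause a phase transition (Borga et al. 2024). For square tables with uniform margins, Sukeda and Sei (2023) proved uniqueness when the correlation is sufficiently small.

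We show that ties never cause a phase transition (Theorem 1). We deduce an expansion of the c.g.f. for bounded tilts, with an explicit determinant as its constant term, which is uniform over all patterns of ties (Theorem 2). Theorem 3 gives the tail probability when the largest ties and the level stay away from their extreme values. It holds up to an optimally bounded factor in general, and with relative error $o(1)$ for moderate deviations or under a non-lattice condition. The approximation is computed from a single table, without enumeration.

Section 2 states the results and treats four examples. The lemmas are in Sect. 3, and the theorems are proved in Sect. 4.

## 2 Main results

### 2.1 Notation and assumptions

Let $\mu_1,\dots,\mu_{m_1}$ be the relative frequencies of the distinct $x$-values, taken in increasing order of the values. Define $\nu_1,\dots,\nu_{m_2}$ likewise for the $y$-values, and suppose that $m_1,m_2\ge2$. Let $\mathcal T$ be the set of nonnegative tables with margins $\mu$ and $\nu$. An array of the form $\alpha_i+\beta_j$ is called *additive*. Put $\langle g,q\rangle=\sum g_{ij}q_{ij}$ and

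$$(Kq)_{ij}=\sum_{i',j'}\operatorname{sgn}(i-i')\operatorname{sgn}(j-j')\,q_{i'j'},\qquad S(q)=\tfrac12\langle q,Kq\rangle .$$

If $N$ is the table of counts of the pairs $(x_k,y_{\pi(k)})$, then $S_n=S(N)$. We write $Z_n=S_n/n^2$, and denote by $a_-$ and $a_+$ the minimum and maximum of $S$ on $\mathcal T$.

With $D(q\|p)=\sum q_{ij}\log(q_{ij}/p_{ij})$, define

$$\varphi(\theta)=\max_{q\in\mathcal T}\{\theta S(q)-D(q\|\mu\otimes\nu)\}.\tag{1}$$

Theorem 1 will show that the maximizer $p=p_\theta$ is unique. Put $f=Kp$. Let $\Pi$ be the orthogonal projection of $L^2(p)$ onto the orthogonal complement of the additive arrays. Let $\mathcal K$ be the self-adjoint operator $g\mapsto\Pi K(p\,\Pi g)$, where the product is entrywise.

For $q\in\mathcal T$, let $1,\lambda_1,\lambda_2,\dots$ be the singular values of the matrix $(q_{ij}/\sqrt{\mu_i\nu_j})$, and put $B(q)=\prod_k(1-\lambda_k^2)^{-1/2}$. Define

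$$H(\theta)=\log B(p)-\tfrac12\log\det(\mathrm{Id}-\theta\mathcal K),\qquad 
\sigma^2(\theta)=\big(\Pi f,(\mathrm{Id}-\theta\mathcal K)^{-1}\Pi f\big)_{L^2(p)} .$$

Finally, draw $i,i'$ from $\mu$ and $j,j'$ from $\nu$, all independently, and set

$$d=f_{ij}+f_{i'j'}-f_{ij'}-f_{i'j},\qquad \Gamma(t)=\mathbb E(1-\cos td).\tag{2}$$

For $i<i'$ and $j<j'$, the contrast $d$ is a weighted sum of the entries of $p$ over the rectangle $[i,i']\times[j,j']$. The weights are 1 at the corners, 2 on the rest of the sides and 4 inside.

All these objects, including $m_1$ and $m_2$, may depend on $n$, and no convergence is required. The assumptions below concern a sequence of levels $a=a_n$ and a constant $\eta>0$.

**(A.1)** $\max_i\mu_i\le1-\eta$ and $\max_j\nu_j\le1-\eta$.

**(A.2)** $0\le a\le a_+-\eta$.

**(A.3)** For each $T>0$ there is $\gamma>0$ such that $\Gamma(t)\ge\gamma t^2$ for $|t|\le T$ and all large $n$. Here $\theta$ is determined by $S(p_\theta)=a$.

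Assumption (A.3) is the non-lattice condition.

### 2.2 First-order expansions

**Theorem 1** *For all margins $\mu,\nu$ and all $\theta\in\mathbb R$, the function maximized in (1) has exactly one critical point $p=p_\theta$ in the relative interior of $\mathcal T$, and this point is its unique maximizer. Every array $\delta$ with zero margins satisfies*

$$\theta\langle\delta,K\delta\rangle\le\Big(1-\frac1{200(1+|\theta|)^3}\Big)\sum_{i,j}\frac{\delta_{ij}^2}{p_{ij}}.\tag{3}$$

*The function $\varphi$ is real analytic, with $\varphi'(\theta)=S(p_\theta)$ and $\varphi''(\theta)=\sigma^2(\theta)>0$. For $a\in(a_-,a_+)$ there is a unique $\theta_a$ with $\varphi'(\theta_a)=a$. The table $p_{\theta_a}$ is the only minimizer of $D(q\|\mu\otimes\nu)$ on $\{q\in\mathcal T:S(q)=a\}$, and the minimum is $I(a)=a\theta_a-\varphi(\theta_a)$.*

**Theorem 2** *Fix $\Theta<\infty$. Uniformly in $|\theta|\le\Theta$ and in the pattern of ties, $H(\theta)$ is bounded and*

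$$\log\mathbb E\exp(\theta nZ_n)=n\varphi(\theta)+H(\theta)+o(1).$$

Let $\Phi$ denote the standard normal distribution function.

**Theorem 3** *Assume (A.1) and (A.2). Put $\theta=\theta_a$, $\sigma=\sigma(\theta_a)$ and $z=\theta\sigma\sqrt n$, and define $\rho_n$ by*

$$\mathbb P(Z_n\ge a)=\rho_n\,e^{-nI(a)+H(\theta)}\,e^{z^2/2}\{1-\Phi(z)\}.$$

*Then $\theta$ is bounded and*

$$\frac{\theta}{e^\theta-1}-o(1)\le\rho_n\le\frac{\theta}{1-e^{-\theta}}+o(1),\tag{4}$$

*both fractions being read as 1 when $\theta=0$. If $a\to0$, or if (A.3) holds, then $\rho_n\to1$. In either case, if $a\sqrt n\to\infty$, then*

$$\mathbb P(Z_n\ge a)=\frac{\exp(-nI(a)+H(\theta_a))}{\theta_a\,\sigma(\theta_a)\sqrt{2\pi n}}\,[1+o(1)].\tag{5}$$

### 2.3 Examples

We write $\mu[i,i']=\mu_i+\dots+\mu_{i'}$. For bounded $\theta$ we have $p_{ij}\ge c\mu_i\nu_j$ with a constant $c>0$ (Sect. 3.2).

*Example 1. Many distinct values.*

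**Corollary 1** *Assume (A.1), (A.2) and $a\sqrt n\to\infty$. Suppose that for every $\kappa>0$,*

$$\liminf_{n\to\infty}\ \mathbb P(i<i',\ \mu[i,i']\le\kappa)>0,\tag{6}$$

*where $i,i'$ are independent with law $\mu$. Then (5) holds. In particular, it holds if $\max_i\mu_i\to0$.*

*Proof* Given $T$, take $\kappa=\pi/(4T)$, and let $2\gamma_0>0$ bound the probability in (6) from below for large $n$. Generating $i,i'$ from uniform variables shows that $\mathbb P(i<i',\mu[i,i']\le\gamma_0)\le\gamma_0$. So with probability at least $\gamma_0$ we have $i<i'$ and $\gamma_0\le\mu[i,i']\le\kappa$. Likewise, by (A.1), with probability at least $\eta/4$ we have $j<j'$ and $\nu[j,j']\ge\eta/4$. When both events occur, $c\gamma_0\eta/4\le d\le\pi/T$. This gives (A.3). $\square$

*Example 2. The p-value under a fixed alternative.*

**Corollary 2** *Let the data be independent draws from a bivariate law. Suppose that concordant pairs are more probable than discordant pairs, that discordant pairs have positive probability, and that one marginal has infinite support. Then, almost surely, the one-sided permutation p-value satisfies (5), with $a$ equal to the observed score divided by $n^2$.*

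*Proof* By symmetry, let the first marginal have infinite support. The strong law gives (A.1) and $\liminf a>0$. It also gives (6), because there are intervals of arbitrarily small probability that split into two intervals of positive probability.

It remains to check (A.2). Let $q$ be the observed table of proportions. For suitable $x_0,y_0$ and $\gamma>0$, both quadrants $\{x<x_0,y>y_0\}$ and $\{x>x_0,y<y_0\}$ eventually have $q$-mass at least $\gamma$. Draw cells $(i,j')$ and $(i',j)$ independently from $q$ conditioned on these two quadrants. Let $e$ be the array equal to $1$ at $(i,j),(i',j')$ and to $-1$ at $(i,j'),(i',j)$.

The table $q'=q+\gamma\mathbb Ee$ lies in $\mathcal T$ and dominates $\gamma$ times the law of $(i,j)$. An independent copy of $(i,j)$ falls in $[i,i']\times[j,j']$ with probability at least $1/4$. The description of contrasts after (2) therefore gives

$$a_+-a\ge S(q')-S(q)=\tfrac\gamma2\,\mathbb E\langle e,K(q+q')\rangle\ge\gamma^2/8 .\qquad\square$$

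*Example 3. Ordinal tables of fixed size.*

**Corollary 3** *Fix $m_1,m_2\ge3$, and let the margins converge to positive limits. Then (5) holds for all but countably many fixed levels $a\in(0,\lim a_+)$.*

*Proof* Work with the limiting margins. Let $d_1(\theta)$ and $d_2(\theta)$ be the $p_\theta$-masses of $\{1,2\}\times\{1,2\}$ and $\{1,2\}\times\{m_2-1,m_2\}$. Both are contrasts. At $\theta=0$, formula (21) below gives

$$\partial_\theta p_{ij}=\mu_i\nu_j\sum_{i'}\operatorname{sgn}(i-i')\mu_{i'}\sum_{j'}\operatorname{sgn}(j-j')\nu_{j'},$$

so $d_1'(0)>0>d_2'(0)$. The analytic function $d_1/d_2$ is thus non-constant, and it is irrational outside a countable set. For such $\theta$, the continuous function $\Gamma(t)/t^2$ has no zero. By uniqueness, $\theta_a$ and $p_{\theta_a}$ depend continuously on the margins, and (A.3) follows. $\square$

Both bounds in (4) are attained asymptotically by $2\times2$ tables. There $nZ_n=N_{11}-n\mu_1\nu_1$ has span one. As $na$ runs between two consecutive lattice points, the probability is constant while the approximation changes by a factor $e^\theta[1+o(1)]$. This factor is the ratio of the two bounds.

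*Example 4. Minimum information copulas.* The checkerboard copula with cell masses $q$ has Kendall's tau equal to $2S(q)$. Theorem 1 with uniform margins therefore removes the smallness condition of Sukeda and Sei (2023).

**Corollary 4** *If $|\tau|<1-1/m$, exactly one $m\times m$ checkerboard copula minimizes the information among those with Kendall's tau equal to $\tau$.*

## 3 Lemmas

### 3.1 The second variation

We add telescoping terms to the Hessian, as in Jacobi's treatment of the second variation. The critical point equation will allow us to choose these terms so that positivity can be checked one row at a time.

Let $p_1,\dots,p_m>0$ have sum $r$. Regard them as the lengths of adjacent intervals, with midpoints $s_j=p_1+\dots+p_{j-1}+p_j/2$. Define

$$X_j=1+\sum_k\operatorname{sgn}(j-k)\,p_ke^{2(s_j-s_k)},\qquad Y_j=1+\sum_k\operatorname{sgn}(k-j)\,p_ke^{2(s_k-s_j)},$$

and $\Delta_j=X_jY_j-1+p_j^2$.

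**Lemma 1** *(i) $X_j,Y_j\ge1-e^{-p_j}/2$.*

*(ii) $X_1\le\dots\le X_m$.*

*(iii) $\Delta_j\ge r^2+(r-p_j)(\sinh r-r)$.*

*Proof* (i) The midpoint rule underestimates the integral of a convex function. Hence $A_j:=\sum_{k>j}p_ke^{-2(s_k-s_j)}\le e^{-p_j}/2$. This gives the bound for $X_j$, and $Y_j$ is symmetric.

(ii) Put $x=p_j$, $y=p_{j+1}$ and $t=x+y$. From $j$ to $j+1$, the sum of the positive terms of $X_j$ increases by at least $xe^t$. Also $A_j=e^{-t}(y+A_{j+1})$, so $A_j-A_{j+1}\ge ye^{-t}-te^{-y}$. Therefore

$$e^y(X_{j+1}-X_j)\ge xe^{x+2y}+ye^{-x}-t\ge x(1+y)+y(1-x)-t=0 .$$

(iii) Write $p=p_j$, $L=\sum_{k<j}p_k$, $R=\sum_{k>j}p_k$ and $t_k=2|s_k-s_j|-p$. Put $b_\pm=\sum_{k<j}p_ke^{\pm t_k}$ and $b'_\pm=\sum_{k>j}p_ke^{\pm t_k}$. Expanding the product gives

$$X_jY_j-1=2\sum_{k\ne j}p_k\sinh(t_k+p)+2\sum_{k<j<l}p_kp_l\cosh(t_k+t_l+2p)-b_+b_--b'_+b'_- .$$

For $k<j$, the midpoint rule applied to $\int_0^{t_k}\cosh(t_k-t)\,dt$ gives

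$$\sinh t_k\ge p_k+2\sum_{k<l<j}p_l\cosh(t_k-t_l).$$

Multiplying by $p_k$ and summing, we get $b_+b_-\le\sum_{k<j}p_k\sinh t_k$. The same argument applies to $b'_+b'_-$.

The function $\psi(t)=\sinh t-t$ is convex and increasing for $t\ge0$, and $2\sinh(t+p)-\sinh t\ge t+2p+\psi(t+p)$. The $p_k$-weighted mean of $t_k$ is $L$ over $k<j$ and $R$ over $k>j$. By Jensen's inequality,

$$\Delta_j\ge p^2+L\{L+2p+\psi(r-R)\}+R\{R+2p+\psi(r-L)\}+2LR\{1+\psi'(r)\}.$$

Now use $\psi(r-u)\ge\psi(r)-u\psi'(r)$ with $u=R$ and $u=L$. $\square$

**Lemma 2** *Let $v,w\in\mathbb R^m$. Put $G_0=0$ and $G_j=w_1+\dots+w_j$, and suppose that $G_m=0$. Then*

$$\sum_j\Big\{\frac{X_jv_j^2-2v_jw_j+Y_jw_j^2}{p_j}+2v_j(G_{j-1}+G_j)\Big\}\ge\frac{r^2}{48(1+r)^3}\sum_j\frac{w_j^2}{p_j}.\tag{7}$$

*Proof* Minimize over each $v_j$, and use the identity

$$p_j\Big(\frac{w_j}{p_j}-G_{j-1}-G_j\Big)^2=\frac{1-p_j^2}{p_j}w_j^2-2(1-p_j)G_j^2+2(1+p_j)G_{j-1}^2 .$$

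The left side of (7) is then at least $\mathcal E-2\sum_{j<m}e_jG_j^2$, where

$$\mathcal E=\sum_j\frac{w_j^2}{\gamma_j},\qquad\gamma_j=\frac{p_jX_j}{\Delta_j},\qquad e_j=\frac{1+p_{j+1}}{X_{j+1}}-\frac{1-p_j}{X_j}.$$

Since $Y_k\ge1/2$, we have $X_k\le2(\Delta_k+1)$. Together with $\Delta_k\ge r^2$ this gives

$$\gamma_k\le2p_k(1+r^2)/r^2.\tag{8}$$

Fix $j<m$. Put $x=p_j$, $y=p_{j+1}$, $R=\sum_{k>j}p_k$, $\gamma^-=\sum_{k\le j}\gamma_k$ and $\gamma^+=\sum_{k>j}\gamma_k$. The Cauchy–Schwarz inequality, Lemma 1 and (8) give

$$G_j^2\Big(\frac1{\gamma^-}+\frac1{\gamma^+}\Big)\le\mathcal E,\qquad\gamma^-\le\frac{X_j(r-R)}{r^2+R(\sinh r-r)},\qquad\gamma^+\le\frac{2R(1+r^2)}{r^2}.\tag{9}$$

With $s=r-R$, put

$$b=\sum_{k\le j}p_ke^{2(s-s_k)},\qquad b'=\sum_{k>j}p_ke^{2(s-s_k)},\qquad u=b-b'\ge-\tfrac12 .$$

Then $X_j=1-x+e^{-x}u$ and $X_{j+1}=1+y+e^yu$. Adding and subtracting $1/(1+u)$, we find

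$$e_j=\frac u{1+u}\Big(\frac{e^{-x}-1+x}{X_j}-\frac{e^y-1-y}{X_{j+1}}\Big).$$

*Case $u\ge0$.* Here $e_j\le\bar e:=(e^{-x}-1+x)/X_j$. We have $e^{-x}-1+x\le x^2/(1+x)$. The ratio $x/(1+x)$ is at most $r/(1+r)$, and also at most $1-e^{-x}\le X_j$. Thus $x/\bar e\ge X_j(1+r)/r$ and $x/\bar e\ge1$.

By (9), $X_j/\gamma^-\ge r+R(\sinh r)/r$. Therefore

$$\frac x{\bar e}\Big(\frac1{\gamma^-}+\frac1{\gamma^+}\Big)\ge1+r+\frac{R(1+r)\sinh r}{r^2}+\frac{r^2}{2R(1+r^2)}\ge1+r+h,$$

where $h=\{2(1+r)\sinh r/(1+r^2)\}^{1/2}$. It follows that $2e_jG_j^2\le2x\mathcal E/(1+r+h)$.

*Case $u<0$.* From $X_{j+1}\ge1-e^{-y}$ and $y/(e^y-1)\ge1-y/2$ we get $(e^y-1-y)/X_{j+1}\le ye^y/2$. Also $X_j\le e^{-x}(1+u)$ and $r-R\le b$, so that $\gamma^-\le(1+u)b/r^2$. Since $|u|b\le b'^2/4$,

$$2e_j\gamma^-\le ye^yb'^2/(4r^2).$$

Now $b'\le re^{-y}$ and $b'\le(y+\frac12)e^{-y}\le e^{-y/2}$. Hence $2e_jG_j^2\le y\min(1,r^{-2})\,\mathcal E/4$.

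Summing over $j$ gives $2\sum_je_jG_j^2\le\Lambda\mathcal E$, where

$$\Lambda=\frac{2r}{1+r+h}+\frac{\min(r,1/r)}4 .$$

If $r\le2$, then $h\ge r$. Indeed, on using $\sinh r\ge r+r^3/6$, this reduces to $(2-r)(2r^2+3r+3)\ge0$. Since $(1+2r)\min(r,1/r)\le3$, we get $1-\Lambda\ge1/\{4(1+2r)\}$.

If $r\ge2$, then $(1+r^2)/(1+r)\le r-\frac13$. The inequality $t^3\le27e^{t-3}$ gives

$$(r-\tfrac13)^3\le27e^{r-10/3}<0.97e^r<2\sinh r.$$

Hence $h\ge r-\frac13$, and $1-\Lambda\ge\frac1{3r+1}-\frac1{4r}\ge\frac1{8(3r+1)}$.

In both ranges $1-\Lambda\ge1/\{24(1+r)\}$, and (8) finishes the proof. $\square$

**Lemma 3** *Let $p$ be a positive array of total mass $M$ such that $\log p-Kp$ is additive. Then every array $\delta$ with zero margins satisfies*

$$\langle\delta,K\delta\rangle\le\Big(1-\frac1{200(1+M)^3}\Big)E,\qquad E=\sum_{i,j}\frac{\delta_{ij}^2}{p_{ij}}.$$

*Proof* Let $r_i,s_{ij},X_{ij},Y_{ij}$ be the quantities above, computed from row $i$. We have

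$$(Kp)_{i+1,j}-(Kp)_{ij}=2s_{ij}+2s_{i+1,j}-r_i-r_{i+1}.$$

The hypothesis therefore says that the vectors $(p_{ij}e^{2s_{ij}})_j$ and $(p_{i+1,j}e^{-2s_{i+1,j}})_j$ are proportional. Consequently

$$\frac{Y_{ij}-1}{p_{ij}}+\frac{X_{i+1,j}-1}{p_{i+1,j}}=0.\tag{10}$$

Put $v^i_j=\sum_{i'\le i}\delta_{i'j}$. Each vector $v^i$ has sum zero, and $v^0=v^{m_1}=0$. Since $\operatorname{sgn}$ is odd,

$$\langle\delta,K\delta\rangle=2\sum_{i,j,k}\operatorname{sgn}(k-j)\,v^{i-1}_jv^i_k=2\sum_{i,j,k}\operatorname{sgn}(k-j)\,v^i_j\delta_{ik}.\tag{11}$$

Apply (7) to row $i$ with $v=v^{i-1}$ and $w=v^i$, and sum over $i$. By (10), the fractions on the left add up to $E$. By (11), the other terms add up to $-\langle\delta,K\delta\rangle$. Thus

$$E-\langle\delta,K\delta\rangle\ge\frac F{48(1+M)^3},\qquad F=\sum_{i,j}\frac{r_i^2(v^i_j)^2}{p_{ij}}.$$

The second form in (11) and the Cauchy–Schwarz inequality give $\langle\delta,K\delta\rangle\le2\sqrt{EF}\le E/2+2F$. Hence

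$$E/2\le\{1+96(1+M)^3\}\,(E-\langle\delta,K\delta\rangle).\qquad\square$$

**Lemma 4** *Let $p^0\in\mathcal T$ be positive, and let $\Psi$ be a quadratic polynomial. Suppose that, on $\mathcal T$, the function $D(\cdot\|p^0)-\Psi$ has a positive definite Hessian at each interior critical point. Then it has exactly one such point, which is its unique minimizer.*

*Proof* Minimizers are interior, because $x\log x$ has slope $-\infty$ at $0$. Let $\Sigma(q)$ be the minimizer over $q'\in\mathcal T$ of the strictly convex function $D(q'\|p^0)-\langle\nabla\Psi(q),q'\rangle$. The map $\Sigma$ is smooth and sends $\mathcal T$ into its relative interior. Its fixed points are the critical points.

At a fixed point, $\det(\mathrm{Id}-\Sigma')$ is the ratio of the Hessian determinants of $D-\Psi$ and of $D$, so it is positive. Since $\mathrm{Id}-\Sigma$ has Brouwer degree one, there is exactly one fixed point. $\square$

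Theorem 1 uses only Lemmas 1–4. In the rest of this section, $0\le\theta\le\Theta$, $p=p_\theta$ and $n$ is large. Positive constants $c,C$ may depend on $\Theta$ and on stated bounds, but never on $n$ or on the margins.

**Lemma 5** *There is $\beta>0$, depending only on $\Theta$, such that $(1+\beta)\theta S(q-p)\le D(q\|p)$ for all $q\in\mathcal T$.*

*Proof* We may assume $\theta>0$. Let $q$ be an interior critical point of $D(q\|p)-(1+\beta)\theta S(q-p)$. Then $\log q-\theta Kq-g$ is additive, where $g=\beta\theta K(q-p)$ and $\|g\|_\infty\le2\beta\Theta$. We compare $q$ with an exact solution, whose margins may be different.

Let $L$ be the operator with kernel $(1+\operatorname{sgn}(i-i'))(1-\operatorname{sgn}(j-j'))$. The range of $K+L$ consists of additive arrays. In a suitable ordering of the cells, $L$ is triangular, with unit diagonal and entries in $[0,4]$. We can write $\log q+\theta Lq=g+\alpha$ with $\alpha$ additive.

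Since $x\mapsto\log x+\theta x$ is increasing and onto $\mathbb R$, the equation $\log q'+\theta Lq'=\alpha$ can be solved one cell at a time. For $e=\log(q'/q)$ and each cell $P$,

$$|e(P)|\le\|g\|_\infty+4\theta\sum_{P'<P}q(P')\,|\exp e(P')-1| .$$

For small $\beta$, the discrete Gronwall inequality gives $\|e\|_\infty\le e^{8\Theta}\|g\|_\infty\le1$. Applying Lemma 3 to $\theta q'$, we obtain

$$\theta\langle\delta,K\delta\rangle\le(1-c)e^{C\beta}\sum\delta_{ij}^2/q_{ij}.$$

So the Hessian at $q$ is positive definite if $\beta$ is small. By Lemma 4, the critical point $p$ is the minimizer. $\square$

### 3.2 A linear change of measure

For an array with $\|g\|_\infty\le C$, let $q^g$ maximize $\langle g,q\rangle-D(q\|\mu\otimes\nu)$ on $\mathcal T$. Then $q^g_{ij}=\mu_i\nu_je^{g_{ij}+\alpha_i+\beta_j}$, and $p=q^{\theta f}$. The marginal equations bound the oscillations of $\alpha$ and $\beta$ by $2\|g\|_\infty$. Hence

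$$c\le\frac{q^g_{ij}}{\mu_i\nu_j}\le C,\qquad\lambda_k\le1-c,\qquad\sum_k\lambda_k^2\le C,\qquad 1\le B(q^g)\le C.\tag{12}$$

Differentiating the marginal equations gives $\partial_s\log q^{g+sh}=\Pi_sh$, where $\Pi_s$ is the projection attached to $q^{g+sh}$. By (12), conditional expectation between rows and columns contracts oscillations by a factor $1-c$. The normal equations for $\Pi_s$ therefore give $\|\Pi_sh\|_\infty\le C\|h\|_\infty$.

We use the following result of McCullagh (2014). A proof of its uniformity is in Divoux and Wang (2026, Sect. 3). If $A$ is an $m\times m$ doubly stochastic matrix with entries in $[c/m,C/m]$ and singular values $1,\lambda_1,\lambda_2,\dots$, then, uniformly as $m\to\infty$,

$$\operatorname{per}A=\frac{m!}{m^m}\prod_k(1-\lambda_k^2)^{-1/2}\,[1+o(1)].\tag{13}$$

Any matrix $A$ with entries in $[c/m,C/m]$ can be scaled to such a matrix. The weighted arithmetic–geometric mean inequality then gives

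$$\operatorname{per}A\le C\,\frac{m!}{m^m}\prod_l\sum_kA_{kl},\tag{14}$$

and the same holds with row sums.

Regard arrays as functions of $(k,l)\in\{1,\dots,n\}^2$, through the cell $(i,j)$ that contains $(x_k,y_l)$. From now on $A_{kl}=p_{ij}/(n\mu_i\nu_j)$, which is doubly stochastic. Define

$$\widetilde{\mathbb P}(\pi)=\frac{\prod_kA_{k\pi(k)}}{\operatorname{per}A},\qquad\xi(k,l)=\mathbb I_{\{\pi(k)=l\}}-A_{kl},$$

and put $W=\langle f,\xi\rangle$ and $Q=\langle\xi,K\xi\rangle/(2n)=S(N-np)/n$. Then

$$nZ_n=nS(p)+W+Q,\tag{15}$$

and $\widetilde{\mathbb P}$ is the uniform law tilted by $e^{\theta W}$. Exchanging two values of $\pi$ changes its weight by a bounded factor. So, given any partial assignment, the conditional law of another value of $\pi$ is uniform up to constant factors.

Call $g$ *$\varepsilon$-thin* if $|g(k,l)|\le C(\varepsilon+\mathbb I_{\{k\in U\}}+\mathbb I_{\{l\in U'\}})$ for some sets $U,U'$ of size at most $\varepsilon n$. Bounded functions are 1-thin.

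**Lemma 6** *(i) For bounded arrays $g$,*

$$\widetilde{\mathbb E}e^{\langle g,\xi\rangle}\le C\exp\Big(n\max_{q\in\mathcal T}\{\langle g,q-p\rangle-D(q\|p)\}\Big),$$

$$\log\widetilde{\mathbb E}e^{\langle g,\xi\rangle/\sqrt n}=\tfrac12\|\Pi g\|^2_{L^2(p)}+o(1).$$

*(ii) If $0<\varepsilon\le1$ and $g$ is $\varepsilon$-thin, then $\widetilde{\mathbb E}\exp\{c\langle g,\xi\rangle^2/(\varepsilon n)\}\le C$. This remains true conditionally on any event $\{\pi(k)=l\}$.*

*Proof* Under the uniform law, (13) gives

$$\mathbb Ee^{\langle g,N\rangle}=B(q^g)\exp\{n\langle g,q^g\rangle-nD(q^g\|\mu\otimes\nu)\}\,[1+o(1)].\tag{16}$$

Divide this formula at $\theta f+g$ by the same formula at $\theta f$. This gives the first assertion. As $s\to0$ we have $q^{\theta f+sg}=p\,[1+O(s)]$. Hence the ratio of the factors $B$ tends to one. Also, the maximum in (i), taken for $sg$, vanishes to first order at $s=0$ and has second derivative $\|\Pi g\|^2+O(s)$. This gives the second assertion.

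For (ii), inequality (14) with row sums gives, for bounded $t$,

$$\widetilde{\mathbb E}e^{t\langle g,\xi\rangle}\le C\exp\Big(Ct^2\sum_{k,l} A_{kl}g(k,l)^2\Big)\le Ce^{Ct^2\varepsilon n}.$$

Applying (14) to a minor gives the same bound conditionally on $\pi(k)=l$. Since $|\langle g,\xi\rangle|\le C\varepsilon n$ always, bounded $t$ suffice in Chernoff's inequality. We get $\widetilde{\mathbb P}(|\langle g,\xi\rangle|>u)\le Ce^{-cu^2/(\varepsilon n)}$ for all $u>0$. $\square$

### 3.3 Control of the quadratic term

For $0<\varepsilon<1$, merge consecutive rows greedily into at most $2/\varepsilon+1$ blocks, each of which is a single row or has mass at most $\varepsilon$. Do the same with the columns. Define $K_\varepsilon,S_\varepsilon,Q_\varepsilon$ by treating each block as one tie.

Write $k\sim k'$ if $x_k$ and $x_{k'}$ lie in a common block of mass at most $\varepsilon$, and define $l\sim l'$ similarly. The kernel $K'=K-K_\varepsilon$ vanishes on pairs of points in a common row or column, and

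$$|K'((k,l),(k',l'))|\le\mathbb I_{\{k\sim k'\}}+\mathbb I_{\{l\sim l'\}}.\tag{17}$$

**Lemma 7** $\widetilde{\mathbb E}\exp(c|Q-Q_\varepsilon|/\sqrt\varepsilon)\le C$, *with constants independent of $\varepsilon$.*

*Proof* Split the indices $k$ into three nearly equal sets. The form $\langle\xi,K'\xi\rangle$ is a signed sum of six forms, each involving at most two of the sets. By Hölder's inequality it suffices to treat one of these. After relabelling, we may therefore restrict $k,k'$ to $\{1,\dots,m\}$ with $m\le3n/4$.

*A sequential law.* We compare $\widetilde{\mathbb P}$ with a sequential sampling scheme, of the kind used to bound permanents by Anari and Rezaei (2019). Put

$$R_k(l)=\sum_{k'\ge k}A_{k'l},\qquad\omega_k(l)=\frac{A_{kl}}{R_k(l)},\qquad\Omega_k=\sum_{l\in U_k}\omega_k(l),$$

where $U_k$ is the complement of $\{\pi(1),\dots,\pi(k-1)\}$. For $k\le m$, the numbers $R_{k+1}(l)$, $n\omega_k(l)$ and $\Omega_k$ lie in $[c,C]$. Under a law $\mathbb P^*$, choose $\pi(k)=l\in U_k$ successively with probability $\omega_k(l)/\Omega_k$.

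Since $\omega_k\le\log(R_k/R_{k+1})$, summing first over $k$ gives

$$\sum_{k\le m}\Omega_k\le C-\sum_{k\le m}\log R_k(\pi(k))-\sum_{l\in U_{m+1}}\log R_{m+1}(l).$$

As $\Omega_k\le e^{\Omega_k-1}$, it follows that

$$\mathbb P^*(\pi(1),\dots,\pi(m))\ge c\,e^m\prod_{k\le m}A_{k\pi(k)}\prod_{l\in U_{m+1}}R_{m+1}(l).$$

By (13), (14) and Stirling's formula, the $\widetilde{\mathbb P}$-probability of the same values is at most a constant times the right side. Thus $\widetilde{\mathbb P}\le C\,\mathbb P^*$ on the first $m$ coordinates.

*A change of variables.* Put $\zeta(k,l)=\mathbb I_{\{\pi(k)=l\}}-\omega_k(l)\mathbb I_{\{l\in U_k\}}$. Then

$$\zeta(k,l)=\xi(k,l)+\omega_k(l)\sum_{k'<k}\xi(k',l),\qquad\xi(k,l)=\zeta(k,l)-A_{kl}\sum_{k'<k}\frac{\zeta(k',l)}{R_{k'+1}(l)}.$$

Both maps preserve $l$ and differ from the identity by entries of order $1/n$. Hence $\langle\xi,K'\xi\rangle=\langle\zeta,K''\zeta\rangle$, where $K''$ is symmetric, vanishes when $l=l'$, and satisfies $|K''-K'|\le C(\varepsilon+\mathbb I_{\{l\sim l'\}})$.

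For each $k$, the vector $\zeta(k,\cdot)$ is a point mass minus a vector with entries $O(1/n)$. So the terms with $k'=k$ contribute $O(\varepsilon)$ for each $k$. Therefore

$$\frac{\langle\xi,K'\xi\rangle}{2n}=O(\varepsilon)+\sum_{k,l}\zeta(k,l)g_k(l),\qquad g_k(l)=\frac1n\sum_{k'<k}\sum_{l'}K''((k,l),(k',l'))\,\zeta(k',l').$$

Each $ng_k(l)$ has the form $\langle g,\xi\rangle$ with $g$ deterministic and $\varepsilon$-thin. In particular $|g_k(l)|\le C\varepsilon$. Similarly, $n(\Omega_k-1)=-n\sum_l\omega_k(l)\sum_{k'<k}\xi(k',l)$ has this form with $g$ bounded. Put

$$V=\frac1n\sum_{k,l}g_k(l)^2,\qquad V'=\sum_k(\Omega_k-1)^2.$$

Jensen's inequality and Lemma 6(ii) give

$$\widetilde{\mathbb E}e^{cV/\varepsilon}\le C,\qquad\widetilde{\mathbb E}e^{cV'}\le C.\tag{18}$$

*A martingale.* Let $\bar g_k$ be the $\mathbb P^*$-conditional mean of $g_k(\pi(k))$ given the past. Then

$$\sum_{k,l}\zeta(k,l)g_k(l)=M+\sum_k(1-\Omega_k)\bar g_k,\qquad M=\sum_k\{g_k(\pi(k))-\bar g_k\}.$$

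The sum involving $\Omega_k$ has absolute value at most $C\sqrt{VV'}\le C\sqrt\varepsilon\,(V/\varepsilon+V')$, and (18) controls it.

Under $\mathbb P^*$, $M$ is a martingale with increments $O(\varepsilon)$ and total conditional variance at most $CV$. Thus $\mathbb E^*\exp(tM-Ct^2V)\le1$ for $|t|\le1/\varepsilon$. The bound $\widetilde{\mathbb P}\le C\mathbb P^*$ and the Cauchy–Schwarz inequality give

$$\widetilde{\mathbb E}e^{tM/2}\le C\big(\widetilde{\mathbb E}e^{Ct^2V}\big)^{1/2}.$$

By (18), this is bounded for $t=\pm c/\sqrt\varepsilon$. $\square$

The next lemma treats a finite-dimensional part and a small remainder separately, as Bolthausen (1986) does for independent summands.

**Lemma 8** *There is $u>1$, depending only on $\Theta$, such that $\widetilde{\mathbb E}e^{u\theta Q}\le C$.*

*Proof* Let $q\in\mathcal T$. On a row block or column block of mass at most $\varepsilon$, the Cauchy–Schwarz inequality gives

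$$\sum|q-p|\le2\sqrt\varepsilon\,\|\sqrt q-\sqrt p\|_2\le2\sqrt{\varepsilon D(q\|p)}.$$

By (17) and Pinsker's inequality, $|S(q-p)-S_\varepsilon(q-p)|\le C\sqrt\varepsilon\,D(q\|p)$.

Let $b(q)$ be the vector of block totals of $q-p$, and put $u_1=1+\beta/2$. For small fixed $\varepsilon$, Lemma 5 and Pinsker's inequality give

$$\Psi(b(q))\le D(q\|p),\qquad\Psi(b):=u_1\theta S_\varepsilon(b)+c\|b\|_1^2 .$$

Fix $b_0\in b(\mathcal T)$. For a large constant $C_0$ and all $q\in\mathcal T$,

$$\Psi(b_0)\le D(q\|p)+C_0\|b_0\|_1\|b_0-b(q)\|_1 .$$

When $\|b(q)\|_1\le2\|b_0\|_1$, this follows from the local Lipschitz bound for $\Psi$. Otherwise it follows from $\Psi(b_0)\le C_0\|b_0\|_1^2$.

By the minimax theorem, there is $g$ with $\|g\|_\infty\le C_0\|b_0\|_1$ such that $\langle g,b(q)-b_0\rangle-D(q\|p)\le-\Psi(b_0)$ for all $q$. Lemma 6(i) and Chernoff's inequality now give

$$\widetilde{\mathbb E}\big[e^{u_1\theta Q_\varepsilon};\ \|b(N/n)-b_0\|_1\le n^{-1/2}\big]\le C\exp\big(-cn\|b_0\|_1^2+C\sqrt n\,\|b_0\|_1\big).$$

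Sum this over a maximal $n^{-1/2}$-separated subset of $b(\mathcal T)$. The dimension is at most $(2/\varepsilon+1)^2$, so $\widetilde{\mathbb E}e^{u_1\theta Q_\varepsilon}\le C(\varepsilon)$. If $\varepsilon$ was fixed small enough, Hölder's inequality and Lemma 7 give the result with $u=1+\beta/4$. $\square$

The last lemma adapts the splitting argument of Callaert and Janssen (1978) for U-statistics.

**Lemma 9** *Fix $T,\gamma>0$. If $0<|t|\le T$ and $\Gamma(t)\ge\gamma t^2$, then*

$$\big|\widetilde{\mathbb E}\exp\{itW+(\theta+it)Q\}\big|\le C(|t|\sqrt n)^{-3/2}.$$

*Proof* Put $s=|t|\sqrt n$. By Lemma 8 we may assume that $s$ exceeds a large constant. Let $m=\lceil ns^{-3/2}\rceil$. Independently of $\pi$, choose $m$ disjoint pairs $(k_h,k_h')$ uniformly at random. Let $\mathcal G$ be generated by these pairs, the unordered sets $\{\pi(k_h),\pi(k'_h)\}$, and all other values of $\pi$.

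Given $\mathcal G$, the $m$ orientations are independent, with probabilities in $[c,1-c]$. Let $\epsilon_h$ be their centred indicators. Then $\xi=\xi_0+\sum\epsilon_he_h$, where $\xi_0=\widetilde{\mathbb E}(\xi\mid\mathcal G)$ and $e_h$ has alternating entries $\pm1$ at the corners of a rectangle. Since $\langle e_h,Ke_h\rangle=0$,

$$W=W_0+\sum_hd_h\epsilon_h,\qquad Q=Q_0+\sum_hb_h\epsilon_h+\sum_{h<h'}c_{hh'}\epsilon_h\epsilon_{h'} .$$

Here $W_0,Q_0$ are the conditional means, $d_h=\langle f,e_h\rangle$, $|c_{hh'}|\le16/n$ and $b_h=n^{-1}\widetilde{\mathbb E}(\langle Ke_h,\xi\rangle\mid\mathcal G)$.

The variable $\langle Ke_h,\xi\rangle$ is a signed sum of four terms $(K\xi)(k,\pi(k'))$. The conditional form of Lemma 6(ii) gives $\|b_h\|_{L^\alpha}\le C_\alpha n^{-1/2}$ for each $\alpha<\infty$. Burkholder's inequality then gives $\|Q-Q_0\|_{L^\alpha}\le C_\alpha\sqrt{m/n}$.

Put $w=\theta+it$, and replace $e^{wQ}$ by $e^{wQ_0}\{1+w(Q-Q_0)\}$. The error is at most $C(Q-Q_0)^2(e^{\theta Q}+e^{\theta Q_0})$. Lemma 8 also holds for $Q_0$, by Jensen's inequality. So the expected error is $O(m/n)=O(s^{-3/2})$.

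Conditionally on $\mathcal G$, we have $|\widetilde{\mathbb E}\,\epsilon_he^{itd_h\epsilon_h}|\le C|t|$ and $|\widetilde{\mathbb E}e^{itd_h\epsilon_h}|\le e^{-c(1-\cos td_h)}$. The conditional mean of the main term is therefore bounded by

$$Ce^{\theta Q_0}\Big(1+|t|\sum_h|b_h|+\frac{t^2m^2}n\Big)\exp\Big(-c\sum_h(1-\cos td_h)\Big).\tag{19}$$

The middle factor is bounded in every $L^\alpha$.

To treat the last factor, reveal the quadruples $(k_h,k_h',\pi(k_h),\pi(k_h'))$ one at a time. Each available quadruple has conditional probability at least $cn^{-4}$. Quadruples with $k=k'$ or $l=l'$ have zero contrast. Those that meet earlier ones form a proportion $O(m/n)$ of all quadruples. Since $1-\cos td\le8t^2$, the conditional mean of $1-\cos td_h$ is at least

$$c\{\Gamma(t)-Ct^2m/n\}\ge c\gamma t^2/2.$$

Hence each fixed positive power of the last factor in (19) has expectation at most

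$$e^{-cmt^2}\le e^{-c\sqrt s}.\tag{20}$$

Hölder's inequality completes the proof. $\square$

## 4 Proofs

*Proof of Theorem 1.* The case $\theta=0$ is strictly convex, and reversing the columns changes the sign of $K$. So for uniqueness and (3) we may take $\theta>0$. At an interior critical point $p$, the array $\log(\theta p)-K(\theta p)$ is additive. Lemma 3 applied to $\theta p$ gives (3) at every such point. Lemma 4 then gives uniqueness.

By (3) and the implicit function theorem, $p_\theta$ is analytic in $\theta$, and $\varphi'=S(p_\theta)$. The array $\dot\ell=\partial_\theta\log p$ lies in the range of $\Pi$ and satisfies $\dot\ell=\Pi f+\theta\mathcal K\dot\ell$. Thus

$$\partial_\theta\log p=(\mathrm{Id}-\theta\mathcal K)^{-1}\Pi f,\qquad\varphi''=\sigma^2.\tag{21}$$

The contrasts (2) are not all zero, so $\Pi f\ne0$ and $\sigma^2>0$.

Since $D(\cdot\|\mu\otimes\nu)$ is bounded on $\mathcal T$, we have $\varphi'(\theta)\to a_\pm$ as $\theta\to\pm\infty$. Finally, if $S(q)=a$, then $D(q\|\mu\otimes\nu)\ge a\theta_a-\varphi(\theta_a)$, with equality only for $q=p_{\theta_a}$. $\square$

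*Proof of Theorem 2.* We may take $\theta\ge0$. Let $P_1$ and $P_2$ be the projections of $L^2(p)$ onto the functions of the row and of the column. The operator $\mathcal R=\mathrm{Id}-\Pi-P_1-P_2$ has nonzero eigenvalues $-1$ and $\pm\lambda_k$. By (12), its Hilbert–Schmidt norm is bounded.

Suppose that a kernel vanishes on pairs of cells in a common row or column. The corresponding operator on $L^2(p)$ has trace zero, and so do its products with $P_1$ and $P_2$. Its product with $\Pi$ therefore has trace at most $\|\mathcal R\|_{HS}$ times its Hilbert–Schmidt norm. Let $\mathcal K'$ be built from $K'$ as $\mathcal K$ is from $K$. With (17) we obtain

$$\|\mathcal K\|_{HS}\le1,\qquad|\operatorname{tr}\mathcal K|\le C,\qquad\|\mathcal K'\|_{HS}+|\operatorname{tr}\mathcal K'|\le C\sqrt\varepsilon .\tag{22}$$

Together with (3) and (12), this shows that $H$ is bounded.

Let $G$ be the centred Gaussian array with $\operatorname{Var}\langle g,G\rangle=\|\Pi g\|^2_{L^2(p)}$. By (3) and (22), $\mathbb E\{S(G)-S_\varepsilon(G)\}^2\le C\varepsilon$, and $\mathbb Ee^{u\theta S(G)}\le C$ for some $u>1$.

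Take any sequence of margins and of values $\theta\in[0,\Theta]$. For fixed $\varepsilon$, the pair $(W/\sqrt n,Q_\varepsilon)$ is a function of a bounded number of variables $\langle g,\xi\rangle/\sqrt n$. By Lemma 6(i), applied along subsequences, its law is at bounded Lipschitz distance $o(1)$ from that of $(\langle f,G\rangle,S_\varepsilon(G))$.

Letting $\varepsilon\to0$ and using Lemma 7, we get the same conclusion for $(W/\sqrt n,Q)$ and $(\langle f,G\rangle,S(G))$. Lemma 8 supplies uniform integrability. A Gaussian integration then gives, for each real $s$,

$$\widetilde{\mathbb E}\exp\Big\{\frac{isW}{\sqrt n}+\Big(\theta+\frac{is}{\sqrt n}\Big)Q\Big\}=\det(\mathrm{Id}-\theta\mathcal K)^{-1/2}e^{-\sigma^2s^2/2}+o(1).\tag{23}$$

By (15) and (16),

$$\mathbb Ee^{\theta nZ_n}=B(p)\,e^{n\varphi(\theta)}\,\widetilde{\mathbb E}e^{\theta Q}\,[1+o(1)].$$

Now use (23) with $s=0$. The sequence was arbitrary, so the expansion is uniform. $\square$

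*Proof of Theorem 3.* We proceed in three steps.

*The tilt is bounded.* Let $q$ maximize $S$ on $\mathcal T$. Let $q'$ have the same $\varepsilon$-block totals as $q$ and be proportional to $\mu\otimes\nu$ within each block. Then $q'\in\mathcal T$ and $D(q'\|\mu\otimes\nu)\le\log(2/\varepsilon+1)$. By (17), $|S-S_\varepsilon|\le\varepsilon$ on $\mathcal T$, so $S(q')\ge a_+-2\varepsilon$.

Since $\varphi'(0)=0\le a$, we have $\theta\ge0$. With $\varepsilon=\eta/4$,

$$\theta(a_+-\eta)\ge\theta a\ge\varphi(\theta)\ge\theta(a_+-\eta/2)-\log(8/\eta+1).$$

Thus $\theta\le\Theta$, where $\Theta$ depends only on $\eta$.

*Frequencies below $2\pi$.* We claim that (A.1) alone gives $\Gamma(t)\ge\gamma t^2$ for $|t|\le T$, whenever $T<2\pi$. Choose $0<\kappa\le\eta/4$ with $T(1+24\kappa)<2\pi$. By (A.1), some partial sum $u_0$ of $\mu$ lies in $[\eta/2,1-\eta/2]$.

Generate $i,i'$ from independent uniform variables. With probability $\kappa^2$, these variables lie in $[u_0-2\kappa,u_0-\kappa]$ and $[u_0+\kappa,u_0+2\kappa]$ respectively. Then $i<i'$, $\mu[i,i']\ge2\kappa$, and the rows strictly between $i$ and $i'$ have mass at most $4\kappa$. Argue likewise for the columns. With probability at least $\kappa^4$ we get $c\kappa^2\le d\le1+24\kappa$, which proves the claim.

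The claim holds for all tilts in $[0,\Theta]$. Since $f$ and $\Pi f$ have the same contrasts, $\Gamma(t)\le Ct^2\|\Pi f\|^2$. With (3) and (22), this gives $c\le\varphi''\le C$ on $[0,\Theta]$. In particular $ca\le\theta\le Ca$.

*Inversion.* Let $\mathbb E_\theta$ denote expectation under the uniform law tilted by $e^{\theta nZ_n}$. Put $X=n(Z_n-a)$ and $F(x)=e^{-\theta x}\mathbb I_{\{x\ge0\}}$. By Theorem 2,

$$\mathbb P(Z_n\ge a)=e^{-nI(a)+H(\theta)}\,\mathbb E_\theta F(X)\,[1+o(1)].$$

If $X^*$ has law $\mathcal N(0,n\sigma^2)$, then $\mathbb EF(X^*)=e^{z^2/2}\{1-\Phi(z)\}$. So $\rho_n=[1+o(1)]\,\mathbb E_\theta F(X)/\mathbb EF(X^*)$.

Passing to subsequences, we may assume that $z$ is bounded or tends to infinity. If $z$ is bounded, then $\theta\to0$. By (23), $X/(\sigma\sqrt n)$ is asymptotically standard normal, and so $\rho_n\to1$.

Suppose now that $z\to\infty$. Fix $T<2\pi$, or any $T>0$ if (A.3) holds. By (23), Lemma 9 and dominated convergence,

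$$\int_{-T}^T\big|\mathbb E_\theta e^{itX}-\mathbb Ee^{itX^*}\big|\,dt=o(n^{-1/2}).\tag{24}$$

Graham and Vaaler (1981) constructed integrable functions $F_-\le F\le F_+$ whose Fourier transforms are supported in $[-T,T]$, with

$$\int F_-=\frac1\theta\cdot\frac v{e^v-1},\qquad\int F_+=\frac1\theta\cdot\frac v{1-e^{-v}},\qquad v=\frac{2\pi\theta}T .$$

Their $L^1$ norms are $O(1/\theta)$. Hence (24) gives $\mathbb E_\theta F_\pm(X)=\mathbb EF_\pm(X^*)+o(1/z)$. Bounding the density of $X^*$ by its maximum gives

$$|\mathbb EF_\pm(X^*)-\mathbb EF(X^*)|\le\frac{|\theta\int F_\pm-1|}{z\sqrt{2\pi}} .$$

Since $\mathbb EF(X^*)\sim1/(z\sqrt{2\pi})$, we conclude that

$$\frac v{e^v-1}-o(1)\le\rho_n\le\frac v{1-e^{-v}}+o(1).$$

Letting $T\uparrow2\pi$ proves (4). If $a\to0$, then $\theta\to0$, and so $\rho_n\to1$. Under (A.3), letting $T\to\infty$ gives $\rho_n\to1$. Finally, $a\sqrt n\to\infty$ implies $z\to\infty$, and (5) follows. $\square$
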